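# Online Fair Allocations beyond Binary Valuations: A Barrier at Three Values and Approximate Guarantees for Submodular Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible items arrive one at a time and must be allocated irrevocably among $n$ agents. Deterministic algorithms can approximate envy-freeness up to one item for submodular binary valuations, but not for additive valuations with three values. We study what becomes possible when $c$ items may be removed (EF$c$).

First, three values remain a barrier to exact fairness. If each agent has at most three positive values of her own, every deterministic EF$c$ algorithm that allocates all items needs $c=\Omega(\log n)$, for goods and for chores.

Second, approximate fairness extends to all monotone submodular valuations. We give a deterministic algorithm that is $\frac1{2+\epsilon}$-EF$c$ in every round, with $c=O(\epsilon^{-1}\log(n\log(2D)/\epsilon))$. Here $D$ bounds the ratio between an agent's positive values for single goods. The algorithm does not know $D$, and $c$ does not depend on the number of goods. Among deterministic non-wasteful algorithms, the factor $\frac12$ and the $\log\log D$ dependence are optimal.

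Third, if each submodular agent has at most $k$ known positive marginal values, we obtain $\frac1{2k+1}$-EF$c$ with $c=\lceil\log_2(k+1)\rceil^2$ for any number of agents.

## 1 Introduction

Many resources have to be divided before all of them are known. A food bank, for example, must pass on each donation on the day it comes in [1]. This leads to the following problem.

(*Online Fair Division*) A set of $n$ agents is fixed. An unknown number of items arrive in sequence, and the values of an item become known only on its arrival. Each decision is immediate and final, and the allocation should be fair after every round.

Wang and Wei [14] asked how far beyond additive binary valuations a deterministic algorithm can remain fair and efficient. For envy-freeness up to one item (EF1), they obtained the factor $\frac12$ for submodular binary valuations and for two bi-valued agents. They also showed that three values per agent rule out every approximation of EF1 and of the maximin share (MMS), and they concentrated on smaller classes for that reason.

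Their two-agent counterexample has only three goods, and it disappears if two goods may be removed. It therefore leaves open whether three values are a lasting obstacle, and whether richer valuations are out of reach. Our question is:

> *If a few items may be removed, how fair can a deterministic online algorithm be for general valuations, and how many items are needed?*

### 1.1 Our Contributions

Table 1 summarizes the results. All algorithms are deterministic, and all guarantees hold in every round. The *range* $D$ bounds the ratio between two positive single-item values of the same agent.

| Valuations | Guarantee | Impossibility |
|---|---|---|
| Additive personalized tri-valued goods | $\frac16$-EF4, with known value sets (Thm 5) | exact EF$c$ needs $c=\Omega(\log n)$ (Thm 1) |
| Additive goods | $\frac1{1+\epsilon}$-EF$C$ (Thm 2) | a constant factor needs $c=\Omega(\log\log D)$ (Thm 3) |
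| Submodular goods, envy | $\frac1{2+\epsilon}$-EF$C$ (Thm 2) | no factor above $\frac12$ (Thm 3) |
| Submodular goods, MMS | factor $\frac1{2-1/n+\epsilon}$ up to $(n-1)C$ goods (Thm 2) | no factor above $\frac1{2-1/n}$ (Thm 3) |
| Additive chores | $(1+\epsilon)$-EF$C$ (Thm 7) | exact EF$c$ needs $c=\Omega(\log n)$, even if tri-valued (Thm 6) |

*Table 1. Here $C=O(\epsilon^{-1}\log(n\log(2D)/\epsilon))$. The impossibilities hold for non-wasteful algorithms for goods and complete algorithms for chores.*

- **No constant suffices for three values.** With finitely many values, envy can be bounded independently of the number of items by running round-robin on each item type. We show that, for personalized tri-valued instances, no bound on $c$ can also be independent of $n$. This holds even if the value sets are announced in advance.

- **The factor $\frac12$ extends to all submodular valuations.** The Threshold-Balancing Algorithm needs no information about future goods. For fixed $\epsilon$, it comes within $\epsilon$ of the optimal factors for envy and MMS after removing $O(\log n+\log\log(2D))$ goods from each other bundle. The MMS guarantee cannot be extended to binary XOS valuations. A variant approximates MMS and utilitarian welfare together, each up to a bounded number of goods, when $D$ bounds value ratios across all agents (Theorem 4).

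- **A guarantee independent of $n$.** For submodular agents with at most $k$ known positive marginal values each, the Two-Queue Algorithm is $\frac1{2k+1}$-EF$c$ with $c=\lceil\log_2(k+1)\rceil^2$. For three values, constant $c$ is thus possible with a constant factor, although it is impossible with factor one.

We do not know whether the $\log n$ term in $C$ is necessary for fixed $\epsilon$. Theorem 1 concerns exact EF$c$ only.

### 1.2 Related Work

**Online Fair Allocation.** Aleksandrov et al. [1] treat additive binary valuations. Hosseini et al. [7] obtain $\frac12$-EF1 for matching valuations, and Wang and Wei [14] extend this to matroid rank functions. For personalized two-value goods, Amanatidis et al. [3] find the optimal MMS ratio $\frac1{2n-1}$ and obtain EF2 with lookahead. Instances with $k$ values have been studied with reordering buffers [2] and, for MMS, with chores [13].

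For general additive goods, Benadè et al. [4] show that an adaptive adversary can force envy to grow polynomially with the number of goods. Neoh and Teh [12] rule out $\alpha$-EF$c$ for all fixed $\alpha>0$ and $c$ when values are unrestricted. Du and Sun [6] approximate proportionality up to one good within a factor that decays with the number of goods.

The two closest positive results are for additive valuations. Kahana et al. [8] give a deterministic EF$c$ algorithm for a known finite set of values, with $c$ growing with the number of goods. Cohen et al. [5] show that the randomized Like rule is $(1-\epsilon)$-EF$c$ with probability $1-\delta$ against an oblivious adversary, for $c=O(\epsilon^{-1}\log(n/\delta))$. Theorem 2 is a deterministic counterpart of the latter result that also covers submodular valuations.

Our algorithms build on known tools. We derandomize by an exponential potential as in [4], with summable weights similar to those in [6]. The queue in Section 3.3 is the one used in [7, 14]. Theorem 3(c) adapts the binary-search adversary of online learning [11].

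**Offline Fair Allocation.** EF1 allocations of goods exist for all monotone valuations [10], so the envy lower bounds here are caused by online arrival. Lemma 1 is the standard inequality behind the greedy algorithm for submodular welfare [9].

## 2 Preliminaries

Let $N$ be a set of $n\ge2$ agents, and let $T^t=\{e_1,\dots,e_t\}$ be the items of the first $t$ rounds. Agent $i$ holds the bundle $A_i^t$ after round $t$. We omit $t$ when it is clear. For goods, agent $i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$. It is *submodular* if the marginal value $v_i(S\cup\{e\})-v_i(S)$ does not increase as $S$ grows. It is *XOS* if it is a maximum of nonnegative additive functions.

A valuation is *binary* if all its marginal values are $0$ or $1$. An additive instance is *personalized tri-valued* if each agent's item values lie in her own set of at most three positive numbers. An instance has *range* $D\ge1$ if $v_i(e)\le D\,v_i(e')$ for every agent $i$ and all items $e,e'$ with $v_i(e')>0$.

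**Deterministic online algorithms.** In round $t$ the algorithm may evaluate subsets of $T^t$. It then allocates or discards $e_t$. The *arrival value* of $e_t$ for agent $i$ is
$$u_i(e_t)=v_i(A_i^{t-1}\cup\{e_t\})-v_i(A_i^{t-1}),$$
and we write $u_i(S)=\sum_{e\in S}u_i(e)$.

**Example.** Suppose agent 1 values a bundle by its number of colours. A red, a red and a blue good arrive. She receives the first, and agent 2 receives the others. Her arrival values are $1,0,1$, so $u_1(A_2)=v_1(A_1)=1$, while $v_1(A_2)=2$. This gap is the source of the factor $\frac12$.

## 3 Allocation of Goods

**Definition 1 (Envy-freeness up to $c$ Goods).** An allocation is *$\alpha$-EF$c$* if for all $i\ne j$ there is $X\subseteq A_j$ with $|X|\le c$ and $v_i(A_i)\ge\alpha\, v_i(A_j\setminus X)$. We omit $\alpha$ when it is $1$.

**Definition 2 (Maximin Share and Welfare up to $c$ Goods).** Let $\mathsf{MMS}_i(S)$ be the maximum of $\min_j v_i(B_j)$, and $\mathsf{OPT}(S)$ the maximum of $\sum_jv_j(B_j)$, over partitions $(B_1,\dots,B_n)$ of $S$. An allocation is *$\alpha$-MMS up to $c$ goods* if each agent $i$ has a set $X$ with $|X|\le c$ and $v_i(A_i)\ge\alpha\,\mathsf{MMS}_i(T\setminus X)$. It is *$\alpha$-max-USW up to $c$ goods* if $\sum_iv_i(A_i)\ge\alpha\,\mathsf{OPT}(T\setminus X)$ for some $X$ with $|X|\le c$.

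**Definition 3 (Non-Wastefulness).** An algorithm is *non-wasteful* (NW) if it gives each good to an agent with positive arrival value whenever there is one, and discards the good otherwise.

For additive and for submodular binary valuations, this implies the notion of non-wastefulness in [14]. Their notion is unattainable online for general submodular valuations [14, Lemma 2].

**Lemma 1.** *If $v_i$ is submodular, then $u_i(A_i)=v_i(A_i)$, and $v_i(S)\le v_i(A_i)+u_i(S\setminus A_i)$ for all $S\subseteq T$.*

*Proof.* The first sum telescopes. For the second claim, add the goods of $S\setminus A_i$ to $A_i$ one by one. Each good $e$ adds at most $u_i(e)$, because $A_i$ contains the bundle that $i$ held when $e$ arrived. Finally, $v_i(S)\le v_i(S\cup A_i)$. ∎

### 3.1 The Impossibility of EF$c$ for Constant $c$

**Theorem 1.** *Let $c\ge1$ and $n\ge2^{140c}$. There are sets $V_1,\dots,V_n$, each of at most three positive numbers, with the following property. No deterministic online algorithm that allocates every good is EF$c$ in every round of every additive instance with $v_i(e)\in V_i$. This holds even if the algorithm knows the sets.*

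The idea is as follows. An agent whose value is currently her middle one can have it raised just after she receives a good, or lowered just before. To compensate, the algorithm must on average put her ahead of others while her value is high, or behind them while it is low. We arrange the agents in a tree so that these displacements add up along paths of length $\Omega(\log n)$. Further agents ensure that the total displacement is $O(c)$.

Throughout this subsection, suppose that an algorithm as in the theorem exists. Let $y_j=|A_j|$. The envy of $i$ towards $j$ is
$$E_{ij}=\sum_{e}v_i(e)\cdot(\text{change in }y_j-y_i\text{ caused by }e).$$
The only consequence of EF$c$ that we use is
$$E_{ij}\le c\cdot(\text{the largest value of an item to }i\text{ so far}).\tag{1}$$

**The agents.** Set
$$h=64c,\qquad \bar d=400c^22^h,\qquad B=6c\,2^h,\qquad P_r=(8B)^r,\qquad \gamma_r=B/P_r .$$
Let $m$ be an integer that is sufficiently large in terms of $c$. There are three kinds of agents.

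- The *reference agent* $0$ always has value $1$. For each agent $j$, put $z_j=y_j-y_0$. Let $-d_j\le0$ be the smallest value that $z_j$ has taken so far, and put $w_j=z_j+d_j\ge0$.

- The *traders* are $q=1,\dots,2^h-1$. If $2^{r-1}\le q<2^r$, then $q$ has *stage* $r$ and *parent* $p(q)=q-2^{r-1}$. Put
$$\eta_q=\frac{16c\,2^r}{\gamma_rm}\le\frac12,\qquad x_q=w_q-w_{p(q)} .$$
Her value is $1$, except during disjoint time intervals called *excursions*. An excursion has a sign $\xi\in\{-1,1\}$, and during it her value is $1+\xi\eta_q$. No trader will make more than $4\gamma_rm$ excursions.

- For each trader $q$ and each $d\in\{1,\dots,\bar d\}$ there is a *guard*. Her value is $1$ until $z_q$ first equals $-d$, and is $M=\bar d+c+1$ from then on.

This uses at most $2^h(1+\bar d)\le2^{140c}$ agents. Any remaining agents always have value $1$. Applying (1) to agent $0$ gives $z_j\le c$ for all $j$. It also follows from (1) that $z_j\ge-c$ as long as all values of $j$ have been $1$.

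For a quantity $f$ that varies with time, let
$$S_q(f)=\sum_{\text{excursions of }q}\xi\cdot\big(f(\text{end})-f(\text{start})\big),$$
where an unfinished excursion is treated as ending now. Then (1) gives, for every agent $j$,
$$z_q-z_j+\eta_q\,S_q(z_q-z_j)\ \ge\ -2c.\tag{2}$$
Since $d_j$ starts at $0$ and never decreases, we also have $|S_q(d_j)|\le d_j$.

**Lemma 2.** *At all times, every trader $q$ has $d_q<\bar d$ and $0\le w_q\le3c$. In particular, $|x_q|\le3c$.*

*Proof.* We first show that $w_q\le3c$ whenever $d_q\le\bar d$. If $d_q=0$, then $w_q=z_q\le c$. Otherwise, let $g$ be the guard for $(q,d_q)$, and let $t_0$ be the time at which her value changed. At that time $z_q=-d_q$ and $|z_g|\le c$, so $z_q-z_g>-M$.

Let $\delta$ be the change in $z_q-z_g$ since $t_0$. Then $-M+M\delta<E_{gq}\le cM$, so the integer $\delta$ is at most $c$. Since $t_0$, the quantity $z_q$ has grown by $w_q$ and $z_g$ has grown by at most $2c$. Hence $w_q\le3c$.

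Now suppose $d_q$ reaches $\bar d$, and consider the first time it does. Then $z_q=-\bar d$. Apply (2) with $j=0$ and write $z_q=w_q-d_q$ inside $S_q$. This gives
$$\bar d\le2c+\eta_q\,(3c\cdot4\gamma_rm+\bar d)\le2c+192c^22^h+\bar d/2,$$
which contradicts the choice of $\bar d$. ∎

**Lemma 3.** *Suppose trader $q$ is not in an excursion, and let $\xi$ be a fresh uniformly random sign. The adversary can start an excursion of $q$ with sign $\xi$ so that, conditioned on the past, $\mathbb E[\xi\,x_q(\mathrm{start})]\ge\frac12$.*

*Proof.* Consider the continuation in which items keep arriving, all traders keep their current values, and the guards follow their rule. The adversary can compute this continuation, because the algorithm is deterministic.

All values are positive, so (1) forces every agent to receive infinitely many items in it. An item given to $q$ changes $z_q$ and leaves $w_{p(q)}$ unchanged. As $d_q<\bar d$, some such item changes $x_q$. Let the first change of $x_q$ in the continuation be from $x$ to $x+\delta$.

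If $\xi$ is the sign of $\delta$, the adversary sends the items up to and including this change and then starts the excursion. Otherwise it starts the excursion at once. The expectation of $\xi\,x_q(\mathrm{start})$ is $|\delta|/2\ge\frac12$. ∎

**The schedule.** First the traders start excursions one after another, as in Lemma 3. Then the adversary performs steps $t=1,\dots,m$, each consisting of three parts.

1. Draw a uniformly random sign $s_t$ and set $\pi_0=0$. For $r=1,\dots,h$, consider the trader $q=\pi_{r-1}+2^{r-1}$, whose parent is $\pi_{r-1}$. If her current sign is $s_t$, call her *hit* and set $\pi_r=q$. Otherwise set $\pi_r=\pi_{r-1}$.

2. For each stage $r$, toss an independent coin that shows heads with probability $\gamma_r$. A trader of stage $r$ is *restarted* if she is hit and this coin shows heads, or if $P_r$ divides $t$.

3. All restarted traders end their excursions before any further item arrives. They then start new excursions one after another, as in Lemma 3.

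The schedule halts early after any step in which the number of heads of some stage $r$ reaches $2\gamma_rm$. For large $m$, an early halt has probability at most $\frac18$ by the law of large numbers. A trader of stage $r$ makes at most $1+\lceil2\gamma_rm\rceil+m/P_r\le4\gamma_rm$ excursions, as promised.

Let $H_q$ be the set of executed steps in which $q$ is hit.

**Lemma 4.** $\sum_q\mathbb E|H_q|\ge hm/4$.

*Proof.* The hits depend only on the signs and the coins. Ignore the halting rule for the moment, and fix a step $t$ and a stage $r$. Let $t_0\ge0$ be the largest multiple of $P_{r-1}$ below $t$. All traders of stages below $r$ drew fresh signs at the end of step $t_0$, where step $0$ is the initial phase.

Condition on all coins and on the signs held by the stage-$r$ traders after step $t_0$. Now negate $s_{t_0+1},\dots,s_t$, together with all signs drawn by traders of lower stages from the end of step $t_0$ onwards. This preserves the conditional distribution. It also preserves all hits in lower stages up to step $t$, and hence the node $\pi_{r-1}$ of step $t$. It reverses $s_t$. Therefore, with probability $\frac12$, the sign $s_t$ equals the sign that trader $\pi_{r-1}+2^{r-1}$ held after step $t_0$.

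No multiple of $P_r$ lies strictly between $t_0$ and $t$. So she still holds that sign, unless the stage-$r$ coin showed heads in between. The latter has probability at most $\gamma_rP_{r-1}=\frac18$. Allowing for an early halt, step $t$ is executed and has a hit in stage $r$ with probability at least $\frac12-\frac18-\frac18=\frac14$. ∎

*Proof of Theorem 1.* Run the schedule to its end. Let $x_q(t)$ and $w_q(t)$ denote values at the beginning of step $t$. Below, $O(1)$ hides terms that depend only on $c$.

Fix a trader $q$ of stage $r$. If a hit and a head end one of her excursions in step $t$, then $\xi\,x_q(\text{end})=s_tx_q(t)$. The coin is independent of the hit and of this quantity. At most $m/P_r+1$ of her excursions end in another way. By Lemma 2,
$$\mathbb E\sum\xi\,x_q(\text{end})\le\gamma_r\,\mathbb E\sum_{t\in H_q}s_tx_q(t)+3c\Big(\frac m{P_r}+1\Big).$$
Her expected number of excursions is at least $\gamma_r\mathbb E|H_q|$. By Lemma 3,
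$$\mathbb E\sum\xi\,x_q(\text{start})\ge\tfrac12\gamma_r\,\mathbb E|H_q| .$$
At the end of the schedule, (2) with $j=p(q)$ and Lemma 2 give
$$S_q(x_q)\ge-\frac{2c+z_q-z_{p(q)}}{\eta_q}-2\bar d .$$
Put $\kappa_q=1/(\gamma_r\eta_q)=m2^{-r}/(16c)$. Combining the three inequalities and dividing by $\gamma_r$, we obtain
$$\mathbb E\sum_{t\in H_q}s_tx_q(t)\ \ge\ \tfrac12\mathbb E|H_q|-2c\,\kappa_q-\kappa_q\,\mathbb E[z_q-z_{p(q)}]-\frac{3cm}{B}-O(1).\tag{3}$$

We sum (3) over all traders. In each step, the traders who are hit form a path descending from agent $0$, so their terms $s_tx_q(t)$ add up to $s_tw_{\pi_h}(t)\le3c$. The left side thus sums to at most $3cm$. The four main terms on the right are bounded as follows.

- By Lemma 4, $\sum_q\frac12\mathbb E|H_q|\ge hm/8$.
- Stage $r$ has $2^{r-1}$ traders, so $\sum_q2c\,\kappa_q=hm/16$.
- A trader has exactly one child in each later stage. Her coefficient in $\sum_q\kappa_q(z_q-z_{p(q)})$ is therefore $m2^{-h}/(16c)$. Since $z_0=0$ and $z_q\le c$, this sum is at most $m/16$.
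- Finally, $\sum_q3cm/B\le m/2$.

With $h=64c$, we conclude that
$$3cm\ \ge\ \Big(\frac h{16}-\frac9{16}\Big)m-O(1)=\Big(4c-\frac9{16}\Big)m-O(1).$$
This is false for large $m$. The choice of $m$, and hence of the value sets, depends only on $c$. ∎

### 3.2 Submodular Valuations

By Lemma 1, it suffices to control arrival values. These depend on the algorithm's own decisions, so we need a tool that works for every sequence of weights.

A *test* $\sigma$ has an integer *rate* $\rho_\sigma\ge1$. When an item $e$ arrives, the test specifies a weight $u_\sigma(e)\ge0$ and two disjoint sets of agents, its *winners* and its *losers*. The item is *won* if it goes to a winner and *lost* if it goes to a loser. Each item also has a set of *candidates* who may receive it.

A family of tests is *balanced* if every item with candidates admits a probability distribution $\mu$ on them such that
$$\mu(\text{losers of }\sigma)\le\rho_\sigma\cdot\mu(\text{winners of }\sigma)\qquad\text{for all }\sigma\text{ with }u_\sigma(e)>0 .$$

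Fix $\epsilon\in(0,1]$ and put $\beta=\epsilon/4$. When test $\sigma$ sees its first positive weight $s$, it fixes the thresholds $\tau_{\sigma,\ell}=s(1+\beta)^\ell$ for $\ell\in\mathbb Z$. Let $W_{\sigma,\ell}$ and $L_{\sigma,\ell}$ count the won and the lost items of weight at least $\tau_{\sigma,\ell}$. All counts start at zero. Define
$$\Phi=\sum_\sigma\sum_{\ell\in\mathbb Z}p_\ell\,(1+\beta/\rho_\sigma)^{L_{\sigma,\ell}}(1-\beta)^{W_{\sigma,\ell}},\qquad p_\ell=\frac1{(|\ell|+1)(|\ell|+2)} .$$
The counts are step functions of $\ell$ with finitely many steps, and sums of $p_\ell$ telescope. So $\Phi$ can be evaluated as a finite sum.

> **Algorithm 1: Threshold-Balancing Algorithm**
>
> **Input:** $\epsilon$ and a balanced family of $Q$ tests.
>
> When an item arrives:
> 1. If it has no candidate, discard it.
> 2. Otherwise, give it to a candidate for whom the resulting value of $\Phi$ is smallest.

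The following numbers appear only in the analysis:
$$Z=\Big\lceil\frac{\ln(4D/\beta^2)}{\ln(1+\beta)}\Big\rceil,\qquad C=\Big\lceil\frac{\ln\big(\frac32n^2(Z+1)(Z+2)\big)}{\ln(1+\beta)}\Big\rceil=O\Big(\frac1\epsilon\log\frac{n\log(2D)}\epsilon\Big).$$

**Lemma 5.** *Let $Q\le n^2$ and $a>0$. Consider a test of rate $\rho$ whose weights $u(e)$ are at most $Da$ and whose first positive weight is at least $a$. In any round of Algorithm 1, let $\mathcal W$ and $\mathcal L$ be its won and lost items. Let $X$ consist of the $\rho C$ heaviest items of $\mathcal L$, or all of them if there are fewer. Then*

*(a) $u(\mathcal L\setminus X)\le\rho\big((1+3\beta)\,u(\mathcal W)+\beta a\big)$;*

*(b) if $u(\mathcal W)=0$, then $\mathcal L\setminus X$ has no item of weight at least $a$.*

*Proof.* Suppose the recipient of an item were drawn from $\mu$. Each term of $\Phi$ whose threshold is reached would be multiplied, in expectation, by $1+\beta\mu(\text{losers})/\rho_\sigma-\beta\mu(\text{winners})\le1$. The other terms would not change. Hence $\Phi$ never increases under Algorithm 1. As $\sum_\ell p_\ell=\frac32$, every term is always at most $\frac32n^2$.

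We have $(1+\beta/\rho)^\rho\ge1+\beta$ and $-(1-\beta)\ln(1-\beta)\le\beta-\beta^2/2\le\ln(1+\beta)$. Taking logarithms of a single term, and dropping the index $\sigma$, therefore gives
$$L_\ell\le\rho\Big(\frac{W_\ell}{1-\beta}+b_\ell\Big),\qquad b_\ell=\frac{\ln\big(3n^2/(2p_\ell)\big)}{\ln(1+\beta)} .\tag{4}$$
There are three ranges of $\ell$.

- If $\ell>Z$, then $\tau_\ell>Da$ and so $L_\ell=0$.
- If $|\ell|\le Z$, then $b_\ell\le C$.
- If $\ell=-Z-r$ with $r\ge1$, then $b_\ell-C\le\frac{2r}{(Z+1)\ln(1+\beta)}\le2r$.

Also $\tau_{-Z}\le a\beta^2/4$. In case (b), inequality (4) gives $L_{-Z}\le\rho C$, which proves (b).

For (a), note that every weight $x$ satisfies $x\le\sum_{\ell:\tau_\ell\le x}\beta\tau_\ell\le(1+\beta)x$. Exactly $\max\{L_\ell-\rho C,0\}$ items of $\mathcal L\setminus X$ have weight at least $\tau_\ell$. Thus
$$u(\mathcal L\setminus X)\le\sum_\ell\beta\tau_\ell\max\{L_\ell-\rho C,0\}\le\rho\Big(\frac{1+\beta}{1-\beta}\,u(\mathcal W)+\sum_{r\ge1}\frac{2r\beta\,\tau_{-Z}}{(1+\beta)^r}\Big).$$
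The last sum equals $2\tau_{-Z}(1+\beta)/\beta\le\beta a$, and $\frac{1+\beta}{1-\beta}\le1+3\beta$. ∎

**Theorem 2.** *For every $\epsilon\in(0,1]$ there is a deterministic NW online algorithm, independent of $D$, with the following guarantee. In every round of every monotone submodular instance of range $D$, its allocation is*

- *$\frac1{2+\epsilon}$-EF$C$, and*
- *$\frac1{2-1/n+\epsilon}$-MMS up to $(n-1)C$ goods.*

*If the valuations are additive, the allocation is $\frac1{1+\epsilon}$-EF$C$.*

*Proof.* Let the candidates be the agents with positive arrival value. For each ordered pair $i\ne j$, use a test with rate $1$, weight $u_i$, winner $i$ and loser $j$. If its weight is positive, then $i$ is a candidate. The uniform distribution on the candidates therefore shows that the family is balanced. Run Algorithm 1, which is NW.

Fix a round and an agent $i$. We may assume that she values some good positively. Let $a$ be her smallest positive single-good value. All her arrival values are at most $Da$. While $v_i(A_i)=0$ we have $u_i(e)=v_i(e)$, so her first positive arrival value is at least $a$, and Lemma 5 applies. We claim that it gives, for each $j\ne i$, a set $X_j\subseteq A_j$ with $|X_j|\le C$ and
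$$u_i(A_j\setminus X_j)\le(1+\epsilon)\,v_i(A_i).\tag{5}$$
If $v_i(A_i)>0$, then $a\le v_i(A_i)=u_i(A_i)$, and (5) follows from part (a). If $v_i(A_i)=0$, then all her positive arrival values are at least $a$, and (5) follows from part (b).

For additive valuations $u_i=v_i$, so (5) is the stated guarantee. In general, Lemma 1 and (5) give $v_i(A_j\setminus X_j)\le(2+\epsilon)v_i(A_i)$.

For MMS, let $X=\bigcup_jX_j$ and let $(B_1,\dots,B_n)$ partition $T\setminus X$. Discarded goods have arrival value zero. By Lemma 1 and (5),
$$\sum_lv_i(B_l)\le n\,v_i(A_i)+\sum_{j\ne i}u_i(A_j\setminus X_j)\le\big(n+(n-1)(1+\epsilon)\big)v_i(A_i).$$
Dividing by $n$ completes the proof. ∎

The next theorem shows that the two submodular factors, the dependence on $D$ and the assumption of submodularity cannot be substantially improved. Parts (a), (b) and (d) use instances of range $1$.

**Theorem 3.** *Let $n\ge2$, $c\ge1$ and $\alpha\in(0,1]$, and consider deterministic online algorithms.*

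*(a) If $\alpha>\frac12$, no NW algorithm is $\alpha$-EF$c$ for submodular binary valuations.*

*(b) If $\alpha>\frac1{2-1/n}$, no algorithm is $\alpha$-MMS up to $c$ goods for submodular binary valuations.*

*(c) If $D\ge(2/\alpha)^{2^{2c+1}}$, no NW algorithm is $\alpha$-EF$c$ for additive instances of range $D$.*

*(d) No algorithm is $\alpha$-MMS up to $c$ goods for binary XOS valuations.*

*Proof.* In (a) and (b), each agent who values the goods colours them and values a bundle by its number of colours. Let $M$ be large. In (a) and (c), all agents other than $1$ and $2$ value every good at zero.

(a) Send $2M$ goods of distinct colours. Without loss of generality, agent $1$ receives at most $M$. For each of her goods, send a good that has the same colour for her and a new colour for agent $2$. By NW, agent $2$ receives all of these. Now $v_1(A_1)\le M$, while $v_1(A_2\setminus X)\ge2M-c$ whenever $|X|\le c$.

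(b) Send $nM$ goods of distinct colours. Some agent $i$ receives $m\le M$ of them. Send $n-1$ further goods in each of her colours. Her value remains $m$. For $|X|\le c$,
$$\mathsf{MMS}_i(T\setminus X)\ge m+\lfloor(nM-m)/n\rfloor-c\ge M+(1-1/n)m-c-1 .$$
Her ratio is at most $M/((2-1/n)M-c-1)$, which is below $\alpha$ for large $M$.

(c) Put $R=2/\alpha\ge2$. Each agent $i\in\{1,2\}$ starts with an interval $I_i$ of $2^{2c+1}-1$ consecutive integers. The next good is worth $R^x$ to her, where $x$ is the midpoint of $I_i$. The recipient keeps the part of her interval above the midpoint, and the other agent keeps the part below her own midpoint.

For either agent, the exponents of her own goods are then distinct, and smaller than her exponents for all goods of the other agent. After $2c+1$ goods, one agent, say agent $2$, has at least $c+1$. Removing $c$ of them leaves a good of some value $R^x$ to agent $1$. But $v_1(A_1)<R^x/(R-1)\le\alpha R^x$.

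(d) When $e_t$ arrives, define $K_i^t=\{e_t\}\cup(T^{t-1}\setminus A_i^{t-1})$, and let $v_i(S)=\max_t|S\cap K_i^t|$. This is a binary XOS valuation. It is consistent over time, because $K_i^{t'}\cap T^t\subseteq K_i^t$ for $t'>t$. We always have $v_i(A_i)\le1$, whereas $v_i(S)=|S|$ for $S\subseteq T\setminus A_i$. After $t$ rounds, an agent with the fewest goods has $\mathsf{MMS}_i(T\setminus X)\ge\lfloor(t/2-c)/n\rfloor$ whenever $|X|\le c$. This is unbounded. ∎

Wang and Wei [14] show that approximate MMS and approximate welfare are incompatible even for two bi-valued agents. They become compatible once some goods may be removed. Welfare compares different agents, so here the range must do so too.

**Theorem 4.** *For every $\epsilon\in(0,1]$ there is a deterministic NW online algorithm, independent of $D$, with the following guarantee. Suppose the valuations are monotone submodular, and any two positive single-good values, of any agents, have ratio at most $D$. Then in every round the allocation is $\frac1{3+2\epsilon}$-MMS up to $(2n-1)C$ goods and $\frac1{3+\epsilon}$-max-USW up to $C$ goods.*

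*Proof.* Keep the same candidates, and let $i^*(e)$ be an agent with the largest arrival value for $e$. Use $n+1$ tests. The test of agent $i$ has rate $2n-1$, weight $u_i$ and winner $i$. The welfare test has rate $1$, weight $u^*(e)=\max_iu_i(e)$ and winner $i^*(e)$. In each test, all other agents are losers. The family is balanced, by the distribution that picks $i^*(e)$ with probability $\frac12$ and a uniform candidate otherwise.

As in the proof of (5), each agent $i$ has a set $X$ of at most $(2n-1)C$ goods with $u_i(T\setminus(A_i\cup X))\le(2n-1)(1+\epsilon)v_i(A_i)$. Averaging over a partition as before gives $\mathsf{MMS}_i(T\setminus X)\le(3+2\epsilon)v_i(A_i)$.

Let $U=\sum_iv_i(A_i)$, and let $a$ be the smallest positive single-good value. If there is none, the claim is trivial. Otherwise NW gives $a\le U$. The first positive weight of the welfare test is a single-good value, and its won goods have total weight at most $U$. Lemma 5(a) thus gives a set $X$ with $|X|\le C$ and $u^*(T\setminus X)\le(2+\epsilon)U$. By Lemma 1, $\mathsf{OPT}(T\setminus X)\le U+u^*(T\setminus X)\le(3+\epsilon)U$. ∎

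### 3.3 A Guarantee for Any Number of Agents

Suppose the positive marginal values of agent $i$ lie in a known set $\{a_{i,1}<\dots<a_{i,k}\}$, and put $a_{i,0}=0$. The *level* $\ell_i(e)$ is defined by $u_i(e)=a_{i,\ell_i(e)}$. We write levels with $G=\lceil\log_2(k+1)\rceil$ bits.

Let $b_i$ be the highest level of a good that $i$ holds, with $b_i=0$ initially. An arriving good is a *record* for $i$ if $\ell_i(e)>b_i$. Its *label* for $i$ is then the most significant bit position in which $\ell_i(e)$ and $b_i$ differ.

> **Algorithm 2: Two-Queue Algorithm**
>
> The *record queue* holds a token $(i,g)$ for each agent $i$ and each of the $G$ bit positions $g$. The *ordinary queue* holds a token $(i,\theta)$ for each agent $i$ and each $\theta\in\{1,\dots,k\}$. The initial orders are arbitrary.
>
> When a good $e$ arrives:
> 1. If $e$ is a record for someone, each such agent activates her record token for its label.
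> 2. Otherwise, each agent $i$ activates her ordinary tokens $(i,\theta)$ with $\theta\le\ell_i(e)$.
> 3. If no token is active, discard $e$. Otherwise *serve* the first active token: give $e$ to its owner and move the token to the back of its queue.

**Theorem 5.** *Suppose the valuations are monotone submodular and each agent has at most $k$ known positive marginal values. For every $n$, Algorithm 2 is NW and $\frac1{2k+1}$-EF$c$ in every round, with $c=G^2$. For additive valuations the factor is $\frac1{2k}$.*

*Proof.* NW is immediate. We use one property of the queues: during a period in which a token is not served, each other token is served at most once while that token is active. This holds because a served token moves behind it and stays there.

Fix a round and agents $i\ne j$, and let $b$ be the current value of $b_i$. Put $X=\{e\in A_j:\ell_i(e)>b\}$. Every good in $X$ was a record for $i$ on arrival.

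We first show that $|X|\le G^2$. Fix a label $g$, and let $e$ be the first good in $X$ with this label. When $e$ arrived, $b_i$ and $\ell_i(e)$ agreed in all bits above $g$. Since then $b_i$ has remained below $\ell_i(e)$, so those bits of $b_i$ have not changed. If the record token $(i,g)$ is served after $e$, bit $g$ of $b_i$ becomes $1$ and stays $1$, and no later good has label $g$ for $i$. Hence $(i,g)$ is not served between the first and the last good of $X$ with label $g$. Agent $j$ has $G$ record tokens, so there are at most $G$ such goods. Summing over the labels gives $|X|\le G^2$.

Now let $1\le\theta\le b$. Let $W_\theta$ and $L_\theta$ count the goods $e$ with $\ell_i(e)\ge\theta$ in $A_i$ and in $A_j$, respectively. One of those in $A_i$ came through the record queue, so the ordinary token $(i,\theta)$ was served at most $W_\theta-1$ times. Agent $j$ has $k$ ordinary tokens, so at most $kW_\theta$ of the goods counted by $L_\theta$ came through the ordinary queue. At most $k$ came through the record queue, since each of those raised $b_j$. Thus $L_\theta\le kW_\theta+k\le2kW_\theta$, and
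$$u_i(A_j\setminus X)\le\sum_{\theta=1}^b(a_{i,\theta}-a_{i,\theta-1})L_\theta\le2k\,u_i(A_i)=2k\,v_i(A_i).$$
This proves the additive case, and Lemma 1 gives the submodular case. ∎

## 4 Allocation of Chores

Each agent $i$ now has a nonnegative additive cost function $f_i$. The range and personalized tri-valued instances are defined as for goods. An algorithm is *complete* if it allocates every chore.

**Definition 4 (Envy-freeness up to $c$ Chores).** For $\alpha\ge1$, an allocation is *$\alpha$-EF$c$* if for all $i\ne j$ there is $X\subseteq A_i$ with $|X|\le c$ and $f_i(A_i\setminus X)\le\alpha f_i(A_j)$.

### 4.1 The Impossibility of EF$c$ for Constant $c$

**Theorem 6.** *If $c\ge1$ and $n\ge2^{140c}$, no deterministic complete online algorithm is EF$c$ in every round for personalized tri-valued chores, even if it knows the sets of possible costs.*

*Proof.* Use the values of Section 3.1 as costs, and put $y_j=-|A_j|$. Then $E_{ij}=f_i(A_i)-f_i(A_j)$, so EF$c$ again implies (1). The proof of Theorem 1 uses only (1), the positivity of the values, and the fact that each item moves exactly one $y_j$ by one unit in a fixed direction. It therefore applies unchanged. ∎

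### 4.2 Additive Costs

**Theorem 7.** *For every $\epsilon\in(0,1]$ there is a deterministic complete online algorithm, independent of $D$, that is $(1+\epsilon)$-EF$C$ in every round of every additive chores instance of range $D$.*

*Proof.* Let every agent be a candidate. For $i\ne j$, use a test with rate $1$, weight $f_i$, winner $j$ and loser $i$. The uniform distribution shows that the family is balanced. Run Algorithm 1.

An agent with no positive cost envies nobody. For any other agent $i$, apply Lemma 5 with $a$ equal to her smallest positive cost. If $f_i(A_j)>0$, then $a\le f_i(A_j)$, and part (a) gives $f_i(A_i\setminus X)\le(1+\epsilon)f_i(A_j)$. Otherwise part (b) gives $f_i(A_i\setminus X)=0$. ∎

## 5 Conclusion and Future Work

Three personalized values rule out exact envy-freeness up to any constant number of items, for deterministic algorithms that allocate every item. Approximate envy-freeness reaches much further. Up to $\epsilon$, the factor $\frac12$ known for submodular binary valuations holds for all monotone submodular valuations, after removing a number of goods that is logarithmic in $n$ and doubly logarithmic in the range.

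Three questions remain. Does a polylogarithmic $c$ suffice for exact EF$c$ with three values? Does Theorem 1 hold when all agents share the same three values? And can the factor in Theorem 5 be made independent of $k$ while $c$ stays independent of $n$?

## References

[1] M. Aleksandrov, H. Aziz, S. Gaspers and T. Walsh. Online fair division: Analysing a food bank problem. IJCAI, 2015.

[2] G. Amanatidis, G. Giaconi, E. Markakis and N. Protopapas. Online fair division meets reordering buffers. arXiv:2607.01159, 2026.

[3] G. Amanatidis, A. Lolos, E. Markakis and V. Turmel. Online fair division for personalized 2-value instances. arXiv:2505.22174, 2025.

[4] G. Benadè, A. Kazachkov, A. Procaccia and C.-A. Psomas. How to make envy vanish over time. EC, 2018.

[5] S. Cohen, N. Teh and M. Wooldridge. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.

[6] Y. Du and A. Sun. Online fair division: Pushing the frontier of approximate proportionality. arXiv:2609.13650, 2026.

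[7] H. Hosseini, Z. Huang, A. Igarashi and N. Shah. Class fairness in online matching. *Artificial Intelligence*, 2024.

[8] I. Kahana, E. Segal-Halevi and N. Hazon. Perpetual fully-online approximate fairness. Preprint, 2026.

[9] B. Lehmann, D. Lehmann and N. Nisan. Combinatorial auctions with decreasing marginal utilities. EC, 2001.

[10] R. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. EC, 2004.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[12] T. Y. Neoh and N. Teh. Closing gaps in online fair division. arXiv:2609.05310, 2026.

[13] J. Song, B. Tao, W. Wang and Y. Zhang. Online MMS allocation for chores. arXiv:2507.14039, 2025.

[14] Y. Wang and T. Wei. Online fair allocations with binary valuations and beyond. arXiv:2505.24321, 2025.
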